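# Envelope Theorems with Partial Gradients for Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morand, Reffett and Tarafdar bound the Dini derivatives of the value function of a Lipschitz program by partial Clarke gradients of the Lagrangian. We show that these bounds can fail under their stated hypotheses, and we determine exactly how large the set of states at which they fail can be. Every finite-dimensional Lipschitz program, with inequality and nonsmooth equality constraints, has a σ-porous set of states outside which sharper bounds hold, provided that the value function is pointwise Lipschitz at the state and the optimal solution used is calm. Both conditions follow from uniform compactness and the generalized Mangasarian-Fromovitz condition at all optima. Conversely, on any prescribed σ-porous set, either of the original bounds can fail at every point. When our two conditions hold along a Lipschitz path of states, the bounds hold at almost every time on it. We also construct a program for which our theorem identifies the gradient of the value function at almost every state, while upper estimates of its limiting or directional subdifferential do so at almost none.

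## 1 INTRODUCTION

Many economic problems ask for a choice $a$ that maximizes $f(a,s)$ subject to $g(a,s)\le 0$ and $h(a,s)=0$, where $s$ is a state. An envelope theorem describes the response of the value $V(s)$ to the state in two steps. One first holds the state fixed and finds the multipliers. One then holds the choice fixed and differentiates the Lagrangian $L$. For smooth programs this procedure gives the bounds of Gauvin and Dubeau [10]; see Auslender [1] for an early nonsmooth treatment. Milgrom and Segal [13] give versions for arbitrary choice sets that do not move with the state, and for concave programs.

Morand, Reffett and Tarafdar [14] carry the procedure over to locally Lipschitz data. They assume uniform compactness, a generalized Mangasarian-Fromovitz constraint qualification (GMFCQ) at every optimum, and smoothness of any equality constraints. Their main result, Theorem 8 (Theorem 26 with equalities), asserts that

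$$\sup_{a^*\in A^*(s)}\ \inf_{\lambda\in K(a^*,s)}\ \min_{\theta\in\partial_sL(a^*,s,\lambda)}\theta\cdot x\ \le\ D_+V(s;x)\ \le\ D^+V(s;x)\ \le\ \max_{a^*\in A^*(s)}\ \sup_{\lambda\in K(a^*,s)}\ \max_{\theta\in\partial_sL(a^*,s,\lambda)}\theta\cdot x. \tag{1}$$

Here $A^*(s)$ is the set of optima, $K$ is the set of multipliers with $0\in\partial_aL$, and $\partial_a,\partial_s$ are partial Clarke gradients. Both outer inequalities in (1) can be false (Example 3). Our statements about (1) concern the 2012 manuscript [14]; we make no claim about the later article [15].

The established theory for Lipschitz programs uses the *joint* gradient in $(a,s)$. It bounds the subdifferential of $V$ by the vectors $\theta$ for which $(0,\theta)$ is a joint subgradient of $L$; see Rockafellar [19], Clarke [7, §6.5], and Mordukhovich, Nam and Yen [16]. Directional refinements are due to Bai and Ye [2] and Mao and Ye [12], and [3] treats Dini bounds for smooth data. Joint gradients depend on the data at all nearby states, and Pauwels [17] shows that the resulting formula can contain a spurious element at every state. Bolte, Pauwels and Traoré [5] obtain an almost everywhere gradient formula for definable data with smooth constraints. These results do not decide when the two-step procedure is valid for general Lipschitz data.

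We answer that question. Our main result, Theorem 8, holds outside a σ-porous set of states, a set that is both Lebesgue null and of the first category. Outside that set it strengthens (1) as follows.

- Equality constraints need only be Lipschitz. The GMFCQ and uniform compactness are weakened to calmness of one optimum and the pointwise Lipschitz property of $V$ at the state.
- Every calm optimum gives both bounds, so the maximum over optima in (1) becomes an infimum.
- The multipliers come from a limiting gradient in $a$, and difference quotients replace the Clarke gradient in $s$.
- The joint-gradient bounds also improve: their multipliers may be restricted to the convex hull of the multipliers of the unperturbed program.

Theorem 13 shows that no smaller class of exceptional sets would do. Proposition 14 shows that the gain over subdifferential estimates can be strict at almost every state. Section 4 gives bounds along paths and, under additional boundedness, bounds at every state.

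Our use of porosity comes from differentiability theory. Zajíček [24] used it for suprema of equi-Lipschitz differentiable functions, which correspond to a fixed choice set. Bessis and Clarke [4], Preiss and Zajíček [18], and Zajíček [25] used it to compare derivatives in different directions. Applied to our data, these last results produce exceptional sets of pairs $(a,s)$, and such a set can contain the whole graph of $A^*$. Our argument works in the state space instead, by transferring an approximate duality inequality from one state to its neighbors. Lemma 7 adapts a theorem of Evans and Humke [8]. The sum of distance functions in Section 5 is the usual device for producing nondifferentiability on σ-porous sets [11, Ch. 3].

## 2 LIPSCHITZ PROGRAMS AND CONSTRAINT QUALIFICATIONS

We study the programs

$$V(s)=\sup_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A:\ G(a,s)\in C\}, \tag{2}$$

where $G=(g,h)$ takes values in $\mathbb R^r=\mathbb R^p\times\mathbb R^q$ and $C=\mathbb R^p_-\times\{0\}$. The polar cone is $C^\circ=\mathbb R^p_+\times\mathbb R^q$. The Lagrangian is $L(a,s,\lambda)=f(a,s)-\lambda\cdot G(a,s)$, and $A^*(s)$ is the set of maximizers.

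**Assumption:** *The sets $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$ are open, and $f$ and $G$ are locally Lipschitz on $A\times S$.*

The value $V(s)$ may be infinite. Where it is finite, $D_+V(s;x)$ and $D^+V(s;x)$ are the lower and upper limits of $[V(s+tx)-V(s)]/t$ as $t\downarrow0$. We write $\partial$ for the Clarke gradient or Jacobian, $\partial^+\subset\partial$ for the upper limiting gradient, and $\mathbb B$ for a closed unit ball. A subscript $a$ or $s$ means that the other variable is held fixed. Appendix A lists the facts (T1)–(T6) that we use and defines porosity.

### 2.1 Optimality conditions

Let $a\in D(s)$, and let $I=\{i:G_i(a,s)=0\}$ be the set of active constraints, equalities included. Let $\mathbb R^I$ be the subspace of vectors vanishing outside $I$, let $\mathbb B_I$ be its unit ball, and let $G_I$ be the projection of $G$ on it. A multiplier is *admissible* if it lies in $C^\circ\cap\mathbb R^I$. Put

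$$K(a,s)=\{\lambda\text{ admissible}:0\in\partial_aL(a,s,\lambda)\},\qquad K^+(a,s)=\{\lambda\text{ admissible}:0\in\partial^+_aL(a,s,\lambda)\}.$$

Then $K^+\subset K$, and both sets depend only on the data at the state $s$.

**Definition 1** *An optimum $a^*\in A^*(s)$ is calm with modulus $R>0$ if*

$$f(a,s)\le V(s)+R\operatorname{dist}(G(a,s),C)\quad\text{for all $a$ near }a^*.$$

*We then set $\Lambda=\Lambda(a^*,s)=K^+(a^*,s)\cap3R\,\mathbb B$. The function $V$ is pointwise Lipschitz at $s$ if $V(s)$ is finite and, for some $k$, $|V(s')-V(s)|\le k|s'-s|$ for all $s'$ near $s$.*

The first condition is the exact penalty form of Clarke's calmness; see Burke [6]. Any valid modulus may be used below.

**Definition 2** *Let $\bar g$ be the vector of inequality constraints active at $(a^*,s)$. The GMFCQ holds at $a^*$ if every matrix in $\partial_ah(a^*,s)$ has rank $q$ and there is $y\in\mathbb R^n$ with $M_gy<0$ and $M_hy=0$ for all $(M_g,M_h)\in\partial_a(\bar g,h)(a^*,s)$. The point $a^*$ is normal if $M^T\lambda\ne0$ for every $M\in\partial_aG_I(a^*,s)$ and every admissible $\lambda\neq0$.*

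The GMFCQ implies normality. Indeed, if $M^T\lambda=0$, multiplication by $y$ shows that the inequality multipliers vanish, and the rank condition then removes the others.

We call $D$ *uniformly compact near $s$* if all $D(s')$ with $s'$ near $s$ lie in one compact subset of $A$.

**Example 3** Let $A=S=\mathbb R$, with constraints $a-s\le0$ and $s-1-a\le0$, and let

$$f(a,s)=2(a-s)\pm\min(|a|,|s|).$$

The correspondence $D(s)=[s-1,s]$ is continuous and uniformly compact near each state. The objective increases strictly in $a$, so $A^*(s)=\{s\}$ and $V(s)=\pm|s|$. The GMFCQ holds with $y=-1$.

At $s=0$ we have $f(a,0)=2a$, so the only multiplier is $\lambda=(2,0)$. Since $L(0,\cdot,\lambda)\equiv0$, both bounds in (1) are zero. But $V$ has derivative $\pm1$ in the direction $x=1$. The plus sign violates the upper bound, and the minus sign violates the lower bound.

The step that fails is the inclusion of the joint gradient in the product of the partial gradients, used in Lemma 6 of [14]. That inclusion would hold if $\partial_a$ and $\partial_s$ were redefined as projections of the joint gradient. Those projections contain the partial gradients [7, Proposition 2.3.16], so this reading gives weaker bounds than the ones studied here.

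### 2.2 Consequences of the constraint qualifications

The hypotheses of [14] imply both conditions of Definition 1, even with nonsmooth equalities.

**Lemma 4** *Every normal optimum is calm. If $D(s)\ne\emptyset$, $D$ is uniformly compact near $s$, and every element of $A^*(s)$ is normal, then $V$ is pointwise Lipschitz at $s$.*

**Proof.** See Appendix B. ■

Calmness in turn gives an approximate duality inequality at the fixed state $s$. The proof uses the familiar device, from nonsmooth mean value inequalities, of penalizing the distance to a segment.

**Lemma 5** *Let $a^*\in A^*(s)$ be calm. Then $\Lambda$ is nonempty and compact, and for every $\varepsilon>0$,*

$$\min_{\lambda\in\Lambda}L(a,s,\lambda)\le V(s)+\varepsilon|G_I(a,s)|\quad\text{for all $a$ near }a^*. \tag{3}$$

**Proof.** Inactive constraints hold strictly near $a^*$ and have zero multipliers, so we delete them. Write $f(a)$ for $f(a,s)-V(s)$ and $G(a)$ for $G(a,s)$. Then $f(a^*)=0$ and $G(a^*)=0$. On a closed ball $B$ centered at $a^*$, calmness gives

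$$f(a)\le R|G(a)-c|\qquad(a\in B,\ c\in C). \tag{4}$$

The point $a^*$ maximizes $f-R\operatorname{dist}(G,C)$ on $B$. By (T1) and (T2), $\Lambda$ contains a vector of norm at most $R$. It is compact by (T4). Its support function $\sigma(u)=\max_{\lambda\in\Lambda}\lambda\cdot u$ therefore satisfies $\sigma(u)\ge-R|u|$.

Suppose that (3) fails. There are then $a_k\to a^*$ with $f(a_k)>\sigma(u_k)+\varepsilon|u_k|$, where $u_k=G(a_k)$. By (4), $t_k=|u_k|$ is positive. We may assume that $v_k=u_k/t_k$ converges to some $v$. By (4) again, $\beta_k=\sigma(v_k)+\varepsilon$ lies in $[-R,R]$. Define

$$\pi_k(u)=\beta_k\,v_k\cdot u+2R\operatorname{dist}(u,[0,u_k]).$$

This function is convex and $3R$-Lipschitz, and $\pi_k(u)\ge R|u|-2Rt_k$. Consider

$$F_k(a,c)=f(a)-\pi_k(G(a)-c)-|a-a_k|^2\qquad(a\in B,\ c\in C).$$

It attains its maximum at some $(b_k,c_k)$, and the maximum is positive because $F_k(a_k,0)>0$. By (4), $F_k(a,c)\le2Rt_k-|a-a_k|^2$. Hence $b_k\to a^*$.

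Put $w_k=G(b_k)-c_k$. If $v_k\cdot w_k\le0$, the point of $[0,u_k]$ nearest to $w_k$ is $0$. Then $\pi_k(w_k)\ge R|w_k|\ge f(b_k)$, which contradicts positivity of the maximum. Thus $v_k\cdot w_k>0$. For small $\tau>0$, moving from $w_k$ to $w_k-\tau v_k$ therefore does not increase the distance to $[0,u_k]$, and $\pi_k(w_k-\tau v_k)\le\pi_k(w_k)-\tau\beta_k$. It follows that

$$\lambda\cdot v_k\ge\beta_k\quad\text{and}\quad|\lambda|\le3R\qquad\text{for all }\lambda\in\partial\pi_k(w_k). \tag{5}$$

The function $\tilde\pi_k(u)=\min_{c\in C}\pi_k(u-c)$ is finite and convex, and $\tilde\pi_k(G(b_k))=\pi_k(w_k)$. For large $k$, the point $b_k$ is a local maximizer of $f-\tilde\pi_k\circ G-|\cdot-a_k|^2$. By (T1) and (T2), there is $\lambda_k\in\partial\tilde\pi_k(G(b_k))$ with

$$2(b_k-a_k)\in\partial^+(f-\lambda_k\cdot G)(b_k).$$

Since $\tilde\pi_k(u+c)\le\tilde\pi_k(u)$ for $c\in C$, we have $\lambda_k\in C^\circ$. Moreover, for all $w$,

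$$\pi_k(w)\ge\tilde\pi_k(w+c_k)\ge\pi_k(w_k)+\lambda_k\cdot(w-w_k),$$

so $\lambda_k\in\partial\pi_k(w_k)$. By (5) and (T4), a subsequence of $\lambda_k$ converges to some $\lambda\in\Lambda$ with $\lambda\cdot v\ge\sigma(v)+\varepsilon$. This contradicts the definition of $\sigma$. ■

## 3 DINI BOUNDS FOR THE VALUE FUNCTION

### 3.1 Main Result

The lower bound comes from extending (3) to neighboring states with the same multipliers. Up to a small error, every inequality of the form (3) belongs to one countable list. The states satisfying a given member of the list form a set, and unless that set is porous at $s$, the inequality passes to all nearby states with an error $o(|s'-s|)$. The upper bound then follows from a symmetry of the Dini derivatives.

For $k\in\mathbb N$, let $P_k$ be the set of $s\in S$ such that $V(s)$ is finite and every $s'$ with $|s'-s|<1/k$ lies in $S$ and satisfies $|V(s')-V(s)|\le k|s'-s|$. These sets increase with $k$, and their union is the set of states at which $V$ is pointwise Lipschitz. We write $\operatorname{por}E$ for the set of points of $E$ at which $E$ is porous. It is always a porous set.

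**Lemma 6** *There is a σ-porous set $N_1\subset S$ with the following property. If $s\notin N_1$, $V$ is pointwise Lipschitz at $s$, and $a^*\in A^*(s)$ is calm, then for every $\varepsilon>0$,*

$$\min_{\lambda\in\Lambda(a^*,s)}L(a,s',\lambda)\le V(s')+\varepsilon\big(|s'-s|+|G_I(a,s')|\big)\quad\text{for all $(a,s')$ near }(a^*,s). \tag{6}$$

**Proof.** Let $B$ range over the open balls with rational center and radius whose closures lie in $A$. Let $\Gamma$ range over the nonempty finite subsets of $\mathbb Q^r$. Define

$$E(k,B,\Gamma)=\Big\{z\in P_k:\ \min_{\lambda\in\Gamma}L(a,z,\lambda)\le V(z)\ \text{ for all }a\in B\Big\}.$$

Let $N_1$ be the union of the countably many sets $\operatorname{por}E(k,B,\Gamma)$.

Fix $s$, $a^*$ and $\varepsilon$ as in the statement, and $k$ with $s\in P_k$. Cover $\Lambda+\frac\varepsilon2\mathbb B_I$ by finitely many rational cubes in $\mathbb R^I$, each meeting this set and having diameter less than $\varepsilon/2$. Their vertices form a set $\Gamma$ with

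$$\Lambda+\tfrac\varepsilon2\mathbb B_I\subset\operatorname{co}\Gamma\subset\operatorname{co}\Lambda+\varepsilon\mathbb B_I.$$

Since $L$ is affine in $\lambda$, at every point of $A\times S$ we have

$$\min_\Lambda L-\varepsilon|G_I|\ \le\ \min_\Gamma L\ \le\ \min_\Lambda L-\tfrac\varepsilon2|G_I|. \tag{7}$$

By the second inequality and Lemma 5, $s\in E=E(k,B,\Gamma)$ for some $B$ containing $a^*$.

The set $E$ is not porous at $s$. Hence for $s'\to s$ we can choose $z\in E$ with $|z-s'|=o(|s'-s|)$. Let $\ell$ be a Lipschitz constant of $\min_\Gamma L$ on the product of $B$ with a small ball about $s$. Since $z\in E\subset P_k$, for all $a\in B$,

$$V(s')\ge V(z)-k|s'-z|\ge\min_{\lambda\in\Gamma}L(a,z,\lambda)-k|s'-z|\ge\min_{\lambda\in\Gamma}L(a,s',\lambda)-(k+\ell)|s'-z|.$$

For $s'$ near $s$ we have $(k+\ell)|s'-z|\le\varepsilon|s'-s|$. The first inequality in (7) now gives (6). ■

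**Lemma 7** *There is a σ-porous set $N_2\subset S$ such that, whenever $s\in P_k\setminus N_2$:*

*(a) $|V(s')-V(s'')|\le k|s'-s''|+o(|s'-s|)$ as $s',s''\to s$;*

*(b) $D^+V(s;x)\le-D_+V(s;-x)$ for all $x\in\mathbb R^m$.*

**Proof.** For $j\in\mathbb N$, $e\in\mathbb Q^m$ and $\alpha\in\mathbb Q$, put

$$E'(j,e,\alpha)=\Big\{z\in P_j:\ V(z)-V(z-te)\le\alpha t\ \text{ for }0<t<\tfrac1{j(1+|e|)}\Big\}.$$

Let $N_2$ be the union of all the sets $\operatorname{por}P_j$ and $\operatorname{por}E'(j,e,\alpha)$.

For (a), choose $z\in P_k$ with $|z-s'|=o(|s'-s|)$, and compare both $V(s')$ and $V(s'')$ with $V(z)$.

By (a), both sides of (b) are Lipschitz in $x$, so it suffices to treat $x=e\in\mathbb Q^m$. Take a rational $\alpha>-D_+V(s;-e)$. Then $s\in E'(j,e,\alpha)$ for large $j$. Choose $z_t$ in this set with $z_t=s+te+o(t)$. Since $z_t$ and $s$ belong to $P_j$,

$$V(s+te)\le V(z_t)+o(t)\le V(z_t-te)+\alpha t+o(t)\le V(s)+\alpha t+o(t).$$

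Thus $D^+V(s;e)\le\alpha$, which proves (b). ■

For a calm optimum $a^*\in A^*(s)$, define

$$\Theta_P(a^*,s)=\bigcup_{\lambda\in\Lambda}\partial_s^+L(a^*,s,\lambda),\qquad\Theta_J(a^*,s)=\bigcup_{\lambda\in\operatorname{co}\Lambda}\{\theta:(0,\theta)\in\partial^+_{(a,s)}L(a^*,s,\lambda)\}.$$

The first set uses partial gradients only. The second is the joint-gradient set of the established theory, with the multiplier restricted to $\operatorname{co}\Lambda$. Both are compact by (T4).

**Theorem 8** *For every Lipschitz program (2) there is a σ-porous set $N\subset S$ with the following property. Suppose that $s\notin N$, that $V$ is pointwise Lipschitz at $s$, and that $a^*$ is any calm element of $A^*(s)$. Then for every $x\in\mathbb R^m$:*

*(i) for every $y\in\mathbb R^n$,*

$$D_+V(s;x)\ \ge\ \liminf_{t\downarrow0}\ \min_{\lambda\in\Lambda}\frac{L(a^*+ty,s+tx,\lambda)-V(s)}t,$$

$$D^+V(s;x)\ \le\ \limsup_{t\downarrow0}\ \max_{\lambda\in\Lambda}\frac{V(s)-L(a^*-ty,s-tx,\lambda)}t;$$

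*(ii) with $\Theta=\Theta_P(a^*,s)$,*

$$\min_{\theta\in\Theta}\theta\cdot x\ \le\ D_+V(s;x)\ \le\ D^+V(s;x)\ \le\ \max_{\theta\in\Theta}\theta\cdot x; \tag{8}$$

*(iii) the set $\Theta_J(a^*,s)$ is nonempty, and (8) also holds with $\Theta=\Theta_J(a^*,s)$.*

**Proof.** Take $N=N_1\cup N_2$. By Lemma 7(b), each upper bound follows from the corresponding lower bound applied to $-x$, and in (i) to $-y$. We therefore prove only the lower bounds.

(i) Put $(a,s')=(a^*+ty,s+tx)$ in (6). Since $G_I(a^*,s)=0$, we have $|G_I(a,s')|=O(t)$. Subtract $V(s)$, divide by $t$, and let first $t$ and then $\varepsilon$ tend to zero.

(ii) Take $y=0$ in (i), and note that $L(a^*,s,\lambda)=V(s)$ for $\lambda\in\Lambda$. Choose $t_j\downarrow0$ realizing the lower limit, with minimizers $\lambda_j\to\lambda\in\Lambda$. Replacing $\lambda_j$ by $\lambda$ changes the quotient by $O(|\lambda_j-\lambda|)$. The lower limit is therefore at least the lower Dini derivative of $L(a^*,\cdot,\lambda)$ at $s$ in the direction $x$. By (T1), this is at least $\min\{\theta\cdot x:\theta\in\partial_s^+L(a^*,s,\lambda)\}$.

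(iii) Let $\pi_\varepsilon$ be the support function of $\Lambda_\varepsilon=\operatorname{co}\Lambda+\varepsilon\mathbb B_I$. For a small closed ball $B$ centered at $a^*$ and for $s'$ near $s$, inequality (6) reads

$$f(a,s')-\pi_\varepsilon(G(a,s'))\le V(s')+\varepsilon|s'-s|\qquad(a\in B). \tag{9}$$

Equality holds at $(a^*,s)$. Define

$$U(s')=\max_{a\in B}\big\{f(a,s')-\pi_\varepsilon(G(a,s'))-|a-a^*|^2\big\}.$$

Then $U$ is Lipschitz near $s$, $U(s)=V(s)$, and $U(s')\le V(s')+\varepsilon|s'-s|$. At $s'=s$ the only maximizer is $a^*$. By (T1), some $\theta_\varepsilon\in\partial^+U(s)$ satisfies

$$\theta_\varepsilon\cdot x\le D_+U(s;x)\le D_+V(s;x)+\varepsilon|x|.$$

By (T3) and (T2), $(0,\theta_\varepsilon)\in\partial^+_{(a,s)}L(a^*,s,\lambda_\varepsilon)$ for some $\lambda_\varepsilon\in\Lambda_\varepsilon$. Let $\varepsilon\downarrow0$ along a suitable sequence. By (T4) we obtain $\theta\in\Theta_J(a^*,s)$ with $\theta\cdot x\le D_+V(s;x)$. ■

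The set $N$ does not depend on the optimum, its modulus, or the direction.

### 3.2 Consequences

We first return to the hypotheses of [14], now allowing Lipschitz equalities.

**Corollary 9** *Suppose that $s\notin N$, $D(s)\neq\emptyset$, $D$ is uniformly compact near $s$, and every optimum at $s$ satisfies the GMFCQ or is merely normal. Then (1) holds for all $x$, with the maximum over $A^*(s)$ on the right replaced by the infimum.*

**Proof.** By Lemma 4, Theorem 8(ii) applies at every optimum. Now use $\Lambda\subset K$ and $\partial_s^+L\subset\partial_sL$. ■

We next obtain envelope formulas. Let (U) denote the following condition at a calm optimum:

> (U) The functions $f(a^*,\cdot)$ and $G(a^*,\cdot)$ are differentiable at $s$, and $\nabla_sL(a^*,s,\lambda)$ is the same for all $\lambda\in\Lambda$.

It holds, for instance, if the data are $C^1$ in $a$ for fixed $s$, are differentiable in $s$ for fixed $a$, and have linearly independent active constraint gradients in $a$. Joint differentiability is not required.

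**Corollary 10** *Assume the hypotheses of Theorem 8 at $(a^*,s)$.*

*(a) If $V$ is differentiable at $s$, then $\nabla V(s)\in\partial_s^+L(a^*,s,\lambda)$ for some $\lambda\in\operatorname{co}\Lambda$.*

*(b) If (U) holds, then $V$ is Fréchet differentiable at $s$, and $\nabla V(s)=\nabla_sL(a^*,s,\lambda)$ for every $\lambda\in\Lambda$.*

**Proof.** (a) By (9), the state $s$ is a local maximizer of

$$s'\mapsto f(a^*,s')-\pi_\varepsilon(G(a^*,s'))-\nabla V(s)\cdot s'-2\varepsilon|s'-s|.$$

By (T1) and (T2), $\nabla V(s)\in\partial_s^+L(a^*,s,\lambda_\varepsilon)+2\varepsilon\mathbb B$ for some $\lambda_\varepsilon\in\Lambda_\varepsilon$. Let $\varepsilon\downarrow0$ and use (T4).

(b) Let $\theta$ be the common gradient. For $y=0$, the quotients in Theorem 8(i) converge to $\theta\cdot x$ uniformly in $\lambda\in\Lambda$. Thus $V$ has directional derivative $\theta\cdot x$ for every $x$. By Lemma 7(a) and compactness of the unit sphere, the convergence is uniform over unit vectors $x$. ■

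By (T6), part (a) applies at almost every state at which $V$ is pointwise Lipschitz, and there it applies to every calm optimum.

## 4 INTEGRAL FORMULAS AND THE LIPSCHITZ PROPERTY

A path of states may lie entirely inside $N$. The bounds nevertheless hold along it, because $\Lambda$ is computed at a fixed state and is unaffected by reparametrizing the state.

**Theorem 11** *Let $\gamma:[0,1]\to S$ be Lipschitz, and suppose that $V$ is pointwise Lipschitz at every $\gamma(t)$. For almost every $t$, let $a(t)$ be a calm element of $A^*(\gamma(t))$, and put $\Theta(t)=\Theta_P(a(t),\gamma(t))$. Then, for almost every $t$,*

$$\min_{\theta\in\Theta(t)}\theta\cdot\gamma'(t)\ \le\ (V\circ\gamma)'(t)\ \le\ \max_{\theta\in\Theta(t)}\theta\cdot\gamma'(t). \tag{10}$$

*If both bounds are dominated in absolute value by an integrable function, then $V\circ\gamma$ is absolutely continuous.*

*If (U) holds at $(a(t),\gamma(t))$ for almost every $t$, and $\lambda(t)\in\Lambda(a(t),\gamma(t))$, then*

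$$V(\gamma(1))-V(\gamma(0))=\int_0^1\nabla_sL(a(t),\gamma(t),\lambda(t))\cdot\gamma'(t)\,dt \tag{11}$$

*whenever the integrand is integrable.*

**Proof.** Consider the Lipschitz program with state $t\in(0,1)$ and data $f(a,\gamma(t))$ and $G(a,\gamma(t))$. Its value function $w=V\circ\gamma$ is pointwise Lipschitz everywhere. Its optima, their moduli and their multipliers at $t$ are those of (2) at $\gamma(t)$. Its exceptional set is a null subset of $(0,1)$.

Take $t$ outside this set such that $a(t)$ is calm and $w'(t)$ and $\gamma'(t)$ exist. By (T6), this covers almost every $t$. Uniformly for $\lambda\in\Lambda(a(t),\gamma(t))$,

$$L(a(t),\gamma(t\pm\tau),\lambda)=L(a(t),\gamma(t)\pm\tau\gamma'(t),\lambda)+o(\tau).$$

Theorem 8(i) for the new program, with $y=0$ and direction $1$, therefore bounds $w'(t)$ by the limits in Theorem 8(i) formed with the original data, $y=0$ and $x=\gamma'(t)$. The proof of Theorem 8(ii) bounds these limits as in (10).

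Under (U), both limits equal the integrand in (11), so that integrand equals $w'$ almost everywhere. In either case, integrability of $w'$ gives absolute continuity by (T6). ■

No measurability of $a(\cdot)$ is needed. Formula (11) is a counterpart of the integral formula of Milgrom and Segal [13] for moving, nonconvex constraints.

**Corollary 12** *Let $S'\subset S$ be open and convex. Suppose that at every $s\in S'$ the function $V$ is pointwise Lipschitz and there is a calm optimum $a(s)$ with $\Theta(s):=\Theta_P(a(s),s)\subset M\mathbb B$, where $M$ is a constant. Then $V$ is $M$-Lipschitz on $S'$. At every $s\in S'$, including the points of $N$, and for all $x$,*

$$\liminf_{t\downarrow0}\ \min_{\theta\in\Theta(s+tx)}\theta\cdot x\ \le\ D_+V(s;x)\ \le\ D^+V(s;x)\ \le\ \limsup_{t\downarrow0}\ \max_{\theta\in\Theta(s+tx)}\theta\cdot x.$$

**Proof.** By Theorem 11, $V$ is absolutely continuous on each segment in $S'$. Integrating (10) over arbitrary segments gives the Lipschitz constant. Integrating it over $[s,s+tx]$, dividing by $t$ and letting $t\downarrow0$ gives the bounds. ■

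## 5 SHARPNESS AND EXAMPLES

### 5.1 The exceptional set

**Theorem 13** *Let $E\subset\mathbb R^m$ be σ-porous. There are two programs with $A=S=\mathbb R^m$ and $D(s)=s+[-1,0]^m$ that have the following properties.*

*(a) The objective is Lipschitz and is $C^1$ in each of $a$ and $s$ separately. The value function is Lipschitz.*

*(b) At every state the optimum is unique, satisfies the GMFCQ, and has a unique multiplier.*

*(c) At every $s\in E$, the upper bound in (1) fails in some direction for the first program, and the lower bound fails in some direction for the second.*

**Proof.** *Construction.* Let $F_1,F_2,\dots$ be nonempty closed nowhere dense subsets of $\mathbb R^m$. By (T5), there are $c=c(m)>0$ and $1$-Lipschitz functions $d_k$ that vanish on $F_k$, are smooth off $F_k$, and satisfy $d_k\ge c\operatorname{dist}(\cdot,F_k)$.

Choose a smooth function $\chi$ on $\mathbb R$ with compact support in $(\frac12,2)$ and $\chi(1)=1$. For $\alpha\ge0$, put $\psi(\alpha,\beta)=\beta\chi(\alpha/\beta)$ if $\beta>0$, and $\psi(\alpha,0)=0$. This function is Lipschitz in each variable with some constant $\ell$. Choose weights $w_k>0$ decreasing so fast that

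$$\ell\sum_kw_k\le1,\qquad\sum_kw_kd_k(0)<\infty,\qquad\sum_{i>k}w_i\le\frac{cw_k}4.$$

Define

$$H(a,s)=\sum_kw_k\,\psi(d_k(a),d_k(s)),\qquad v(s)=H(s,s)=\sum_kw_kd_k(s).$$

The function $H$ is $1$-Lipschitz in each variable.

Fix $s$. If $s\in F_k$, the function $a\mapsto\psi(d_k(a),d_k(s))$ vanishes identically. Otherwise it vanishes on the neighborhood $\{d_k<d_k(s)/2\}$ of $F_k$ and is smooth off $F_k$. In both cases it is smooth, with gradient bounded by $\ell$. The same reasoning applies with $a$ fixed. Hence $H$ is $C^1$ in each variable separately and may be differentiated term by term. This gives

$$\nabla_aH(s,s)+\nabla_sH(s,s)=\xi(s),\qquad\text{where}\quad\xi(s)=\sum_{k:\,s\notin F_k}w_k\nabla d_k(s).$$

Let $\mathbf 1=(1,\dots,1)$. The two programs maximize

$$f^\pm(a,s)=2\,\mathbf 1\cdot(a-s)\pm H(a,s)\quad\text{subject to}\quad a-s\le0,\quad s-\mathbf 1-a\le0.$$

Every partial derivative of $f^\pm$ in $a$ is at least $1$. Thus the unique optimum is $a^*=s$, and $V=\pm v$. The GMFCQ holds with $y=-\mathbf 1$. The unique multiplier of the active constraints is $\lambda=2\,\mathbf 1\pm\nabla_aH(s,s)$, and

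$$\nabla_sL(a^*,s,\lambda)=-2\,\mathbf 1\pm\nabla_sH(s,s)+\lambda=\pm\xi(s).$$

This proves (a) and (b). Both bounds in (1) equal $\pm\xi(s)\cdot x$.

*Failure on $E$.* We may assume that $E=\bigcup_kE_k$, with each $E_k$ nonempty and porous. Take $F_k$ to be the closure of $E_k$. It is nowhere dense, and it is porous at every point of $E_k$.

Let $s\in E_k$. There are $\eta>0$ and $z_j\to s$ with $\operatorname{dist}(z_j,F_k)\ge\eta t_j$, where $t_j=|z_j-s|>0$. We may assume that $(z_j-s)/t_j\to x$. Consider the quotients $[d_i(s+t_jx)-d_i(s)]/t_j$, which are bounded in absolute value by $1$.

- If $s\notin F_i$, they converge to $\nabla d_i(s)\cdot x$.
- If $s\in F_i$, they are nonnegative.
- If $i=k$, their lower limit is at least $c\eta$.

Fatou's lemma gives $D^+v(s;x)\ge\xi(s)\cdot x+c\eta w_k$. This violates the upper bound for $V=v$ and the lower bound for $V=-v$. ■

Corollary 9 and Theorem 13 together give a characterization. A set $E$ is σ-porous if and only if there is a Lipschitz program for which, at every state of $E$, the hypotheses of [14] hold and (1) fails.

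### 5.2 Comparison with subdifferential estimates

The estimates in [2, 7, 12, 16, 19] enclose a generalized gradient of $V$: the Clarke gradient, the limiting gradient, or the limiting gradient in a given direction. The next result shows that an estimate of this kind can be inexact almost everywhere in a program where ours is exact.

**Proposition 14** *There is a program with properties (a) and (b) of Theorem 13 such that, for almost every $s$:*

*(i) Corollary 10(b) applies and gives $\nabla V(s)=\nabla_sL(a^*,s,\lambda)$;*

*(ii) for every $x\ne0$ there are $t_j\downarrow0$, points $s_j=s+t_jx+o(t_j)$, and vectors $\theta_j\in\partial^+V(s_j)$ that converge to a vector other than $\nabla V(s)$.*

**Proof.** Use the program with objective $f^+$ above, choosing the $F_k$ so that their union has full measure. For example, take the complements of dense open sets of measure less than $1/k$. Almost every $s$ belongs to $\bigcup_kF_k$ and lies outside $N$ and all the sets $\operatorname{por}F_k$. At such a state (i) holds, with $\nabla V(s)=\xi(s)$.

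Let $k$ be the first index with $s\in F_k$. Put $t_j=1/j$. Choose $z_j\notin F_k$ within $t_j^2$ of $s+t_jx$, and let $z_j'$ be a point of $F_k$ nearest to $z_j$. Since $F_k$ is not porous at $s$, we have $|z_j-z_j'|=o(t_j)$.

The functions $d_1,\dots,d_{k-1}$ are $C^1$ near $s$. The terms of $v$ with index greater than $k$ have total Lipschitz constant at most $cw_k/4$, and their contribution to $\xi(s)$ has norm at most $cw_k/4$. Also $d_k(z_j)-d_k(z_j')\ge c|z_j-z_j'|$. Hence

$$v(z_j)-v(z_j')-\xi(s)\cdot(z_j-z_j')\ \ge\ \big(cw_k/2-o(1)\big)|z_j-z_j'|.$$

By the mean value theorem and $\partial v=\operatorname{co}\partial^+v$, there are $s_j\in[z_j,z_j']$ and $\theta_j\in\partial^+v(s_j)$ with $|\theta_j-\xi(s)|\ge cw_k/2-o(1)$. A convergent subsequence proves (ii). ■

### 5.3 Some examples

Two examples mark the limits of Theorem 8. Both use Whitney's function [23]. After normalization, this is a $C^1$ function $\varphi$ on $\mathbb R^2$ with a compact set $Z$ of critical points such that $\varphi(Z)\supset[0,1]$. Take $S=(0,1)$.

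**Example 15 (existence of multipliers cannot replace calmness).** Maximize $\varphi(a)$ over $a\in\mathbb R^2$ subject to

$$(\varphi(a)-s)^2+\operatorname{dist}(a,Z)^2\le0.$$

The feasible set is $Z\cap\varphi^{-1}(s)$, so $V(s)=s$. At each feasible point, the objective and the constraint are strictly differentiable with zero gradient. Thus $K=K^+=[0,\infty)$ and $\partial_sL=\{0\}$ for every multiplier. Both bounds in (1) are zero, and they fail at every state.

**Example 16 (the ordinary derivative cannot replace $\partial_a^+$).** With $a=(b,z)\in\mathbb R\times\mathbb R^2$, maximize

$$f(a,s)=\varphi(z)-2\min\{|b-\varphi(z)|,\,|s-\varphi(z)|\}-\operatorname{dist}(z,Z)^2\quad\text{subject to}\quad b-s=0.$$

On the feasible set, $f\le s-|s-\varphi(z)|-\operatorname{dist}(z,Z)^2$. Hence $V(s)=s$, and the optima are the points $a^*=(s,z^*)$ with $z^*\in Z$ and $\varphi(z^*)=s$. They satisfy the GMFCQ. Moreover,

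$$|f(a,s)-s|\le3|\varphi(z)-s|+|z-z^*|^2=o(|a-a^*|).$$

So $f(\cdot,s)$ is differentiable at $a^*$ with zero gradient, and the only classical multiplier is $\lambda=0$. Since $f(a^*,\cdot)$ is constant, $\nabla_sL(a^*,s,0)=0\neq V'(s)$ at every state.

The two variables therefore play different roles. Ordinary derivatives suffice in the state, by Corollary 10(b), but they do not suffice in the choice.

## 6 APPENDIX A: Mathematical Tools

### 6.1 Gradients

Let $\phi$ and $\phi'$ be locally Lipschitz real functions, and let $\Psi$ be a locally Lipschitz map into $\mathbb R^r$. The set $\partial^+\phi(z)$ consists of the limits of Fréchet supergradients of $\phi$ at points tending to $z$. Equivalently, it is the negative of the limiting subdifferential of $-\phi$.

**(T1)** The set $\partial^+\phi(z)$ is nonempty and compact, is bounded by any local Lipschitz constant, and has convex hull $\partial\phi(z)$. It is $\{\nabla\phi(z)\}$ if $\phi$ is strictly differentiable at $z$, and it contains $0$ at a local maximum. The correspondence $\partial^+\phi$ has closed graph, and $\partial^+(\phi+\phi')\subset\partial^+\phi+\partial^+\phi'$. Finally,

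$$D_+\phi(z;x)\ge\min\{\theta\cdot x:\theta\in\partial^+\phi(z)\}.$$

See [20, Chs. 8–10].

**(T2)** If $\pi$ is finite and convex on $\mathbb R^r$, then [20, Theorem 10.49]

$$\partial^+(\phi-\pi\circ\Psi)(z)\subset\bigcup_{\lambda\in\partial\pi(\Psi(z))}\partial^+(\phi-\lambda\cdot\Psi)(z).$$

**(T3)** Let $U(s')=\max_{a\in B}\phi(a,s')$, where $B$ is a closed ball. If the only maximizer at $s$ is an interior point $a^*$, then [20, Theorem 10.13]

$$\partial^+U(s)\subset\{\theta:(0,\theta)\in\partial^+\phi(a^*,s)\}.$$

**(T4)** If $z_j\to z$, $\lambda_j\to\lambda$ and $\theta_j\in\partial^+(\phi-\lambda_j\cdot\Psi)(z_j)$, then $(\theta_j)$ is bounded and its cluster points lie in $\partial^+(\phi-\lambda\cdot\Psi)(z)$. This follows from (T1), since $(\lambda_j-\lambda)\cdot\Psi$ has local Lipschitz constant $O(|\lambda_j-\lambda|)$.

We also use the upper semicontinuity of the Clarke Jacobian and the mean value theorems [7, 2.3.7, 2.6.2, 2.6.5]. The latter state that $\phi(z')-\phi(z)=\theta\cdot(z'-z)$ for some $\theta\in\partial\phi(z'')$ with $z''\in[z,z']$, and that $\Psi(z')-\Psi(z)=M(z'-z)$ for some $M\in\operatorname{co}\partial\Psi([z,z'])$.

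### 6.2 Porosity and real functions

A set $E\subset\mathbb R^m$ is *porous at* $s\in E$ if

$$\limsup_{s'\to s}\frac{\operatorname{dist}(s',E)}{|s'-s|}>0.$$

It is *porous* if this holds at each of its points, and *σ-porous* if it is a countable union of porous sets. Porous sets are nowhere dense, and they are null by the Lebesgue density theorem.

**(T5)** For each nonempty closed $F\subset\mathbb R^m$ there is a $1$-Lipschitz function $d$ that vanishes on $F$, is $C^\infty$ off $F$, and satisfies $d\ge c(m)\operatorname{dist}(\cdot,F)$ with $c(m)>0$. This is the regularized distance of [22, Ch. VI, Theorem 2], multiplied by a constant.

**(T6)** A function is differentiable at almost every point at which it is pointwise Lipschitz (Stepanov; see [9, 3.1.9]). A function on $[0,1]$ that is pointwise Lipschitz at every point is continuous and maps null sets to null sets. It is therefore absolutely continuous if its derivative is integrable [21, Ch. IX, §7].

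## 7 APPENDIX B

**Proof of Lemma 4.** Let $a^*\in A^*(s)$ be normal. We first show that there is $\kappa$ with

$$\operatorname{dist}(a,D(s'))\le\kappa\big(\operatorname{dist}(G(a,s),C)+|s'-s|\big)\quad\text{for all $(a,s')$ near }(a^*,s). \tag{12}$$

Inactive constraints remain satisfied nearby, so we delete them. Normality is assumed only at the state $s$, so we use a fixed point argument of the kind common in nonsmooth open mapping theorems.

By compactness, there are $\delta>0$ and a compact convex neighborhood $J$ of $\partial_aG(a^*,s)$ such that

$$|M^T\lambda|\ge\delta|\lambda|\qquad(M\in J,\ \lambda\in C^\circ).$$

By upper semicontinuity and the mean value theorem, there is a ball $B$ about $a^*$ such that $G(a',s)-G(a,s)\in J(a'-a)$ for all $a,a'\in B$.

Let $\ell$ be a Lipschitz constant of the data near $(a^*,s)$. Let $c$ be the point of $C$ nearest to $G(a,s)$, and put

$$\rho=\frac{|G(a,s)-c|+\ell|s'-s|}\delta,\qquad e(d)=G(a,s)-c+G(a+d,s')-G(a+d,s).$$

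For $(a,s')$ close to $(a^*,s)$, we have $a+\rho\mathbb B\subset B$ and $|e(d)|\le\delta\rho$ on $\rho\mathbb B$. On $\rho\mathbb B\times J$, consider the correspondence

$$(d,M)\mapsto\{d'\in\rho\mathbb B:Md'+e(d)\in C\}\times\{M'\in J:M'd=G(a+d,s)-G(a,s)\}.$$

It has closed graph and convex values. The second factor is nonempty by the choice of $B$. If the first were empty, strict separation of $e(d)+\rho M\mathbb B$ from $C$ would give a unit vector $\lambda\in C^\circ$ with

$$\lambda\cdot e(d)>\rho|M^T\lambda|\ge\delta\rho,$$

which is impossible. Kakutani's theorem now gives a fixed point $(d,M)$. At that point,

$$G(a+d,s')=c+Md+e(d)\in C.$$

Thus $a+d\in D(s')$ and $|d|\le\rho$, which proves (12).

Taking $s'=s$ in (12) and using the Lipschitz property of $f$ shows that $a^*$ is calm. Taking $a=a^*$ shows that $V(s')\ge V(s)-k|s'-s|$ near $s$, for some $k$.

Now assume the additional hypotheses. Then $D(s)$ is nonempty and compact, so an optimum exists and the lower estimate just obtained applies. If the corresponding upper estimate failed, there would be $s_j\to s$ and $a_j\in D(s_j)$ with

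$$f(a_j,s_j)>V(s)+j|s_j-s|.$$

By uniform compactness, a subsequence of $(a_j)$ converges to some $\bar a\in D(s)$ with $f(\bar a,s)\ge V(s)$. Hence $\bar a$ is an optimum, and it is calm with some modulus $R$. Let $\ell$ be a Lipschitz constant of the data near $(\bar a,s)$. Since $G(a_j,s_j)\in C$, for large $j$ along the subsequence,

$$f(a_j,s_j)\le V(s)+R\operatorname{dist}(G(a_j,s),C)+\ell|s_j-s|\le V(s)+(R+1)\ell|s_j-s|.$$

This is a contradiction. ■
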